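\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Limiting Slopes for Proxy Posterior Log Odds\\ in Bayesian A/B Tests: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian A/B tests with several metrics can be designed from simulations at two sample sizes. The method, due to Hagar and Stevens, rests on their theorem about a normal proxy to the posterior probability of an interval hypothesis: the derivative of its logit with respect to the sample size converges to an explicit constant. We give a short, self-contained proof of this theorem. The derivative is written as a difference of two averages, and one application of Fatou's lemma identifies the limit of such an average. The proof uses no normal tail expansion, no L'H\^opital's rule, and no comparison of the terms contributed by the two endpoints. For the same proxy, it also gives the limiting slope for any joint hypothesis whose null and alternative regions are Borel sets of positive volume.
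\end{abstract}

\section{Introduction}\label{sec:intro}

Online controlled experiments, or A/B tests, usually assess an intervention on several metrics at once. In a Bayesian analysis, a discovery is declared for a metric when the posterior probability of its alternative hypothesis reaches a threshold. Power and the false discovery rate are then determined by the joint sampling distribution of these probabilities. That distribution is traditionally simulated afresh for every candidate sample size $n$ \citep{wang2002}.

Large-sample theory can reduce this cost. \citet{golchi2023} used it to build parametric models for the sampling distribution of a posterior probability. For one hypothesis, \citet{hagar2025} studied a normal proxy to this probability and obtained a design method that needs simulations at just two values of $n$. \citet{hagar2023} extended the approach to dependent metrics. Their main result, Theorem 1 of that paper, gives a closed form for the proxy and the limit of the derivative of its logit in $n$.

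In this paper, we prove both parts of that theorem by a short argument. The idea is to regard the proxy odds as a ratio of integrals over two sets that do not move with $n$. Each integral contributes a slope that depends only on the distance from its set to the origin. The shape of the set is irrelevant, so one calculation covers superiority and equivalence tests, true and false hypotheses, and parameters on the boundary.

The ideas behind this argument are classical. The derivative of a log normalizing constant is an expectation, as in thermodynamic integration \citep{gelman1998}. Distributions with density proportional to $e^{-nh(x)}$ concentrate where $h$ is smallest, which is the probabilistic form of Laplace's method \citep{hwang1980}. Our contribution is to apply them to this theorem, with a direct proof of the one estimate required.

Section \ref{sec:prelim} defines the proxy and describes the calculation that our proof replaces. We state the theorem in Section \ref{sec:thm}, extend it to joint hypotheses in Section \ref{sec:joint}, and discuss its scope in Section \ref{sec:disc}. The appendices contain complete proofs.

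\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Set-Up}\label{sec:setup}

We use the setting of \citet{hagar2023}. Their theorem concerns one simulation repetition at a time, so we drop their repetition index $r$. Let $\bt = (\theta_1, \dots, \theta_K)$ be the true value of the targets of inference. The hypothesis for metric $k$ is $H_{1,k}: \theta_k \in (\delta_{L,k}, \delta_{U,k})$, where $-\infty \le \delta_{L,k} < \delta_{U,k} \le \infty$. Let $\Sigma = \mathcal{I}(\bt)^{-1}$ be the inverse Fisher information, and put $\sigma_k = \sqrt{\Sigma_{kk}}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

Under standard regularity conditions, the maximum likelihood estimator is approximately $\mathcal{N}(\bt, \Sigma/n)$, and the posterior is approximately normal around the estimate with the same covariance \citep{vaart1998}. The proxy treats both approximations as exact. Given a point $\boldsymbol{u} = (u_1, \dots, u_K)$, it generates an estimate $\hat{\bt}^{(n)}$ by inverting the transformation of \citet{rosenblatt1952}. That is, $\hat{\theta}^{(n)}_k$ is the $u_k$-quantile of the $k^{\text{th}}$ coordinate of $\mathcal{N}(\bt, \Sigma/n)$, conditional on the earlier coordinates being $\hat{\theta}^{(n)}_1, \dots, \hat{\theta}^{(n)}_{k-1}$. The proxy posterior probability of $H_{1,k}$ is
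\begin{equation}\label{eq:proxy}
p^{(n)}_k = \Phi\left(\frac{\delta_{U,k} - \hat{\theta}^{(n)}_k}{\sigma_k/\sqrt{n}}\right) - \Phi\left(\frac{\delta_{L,k} - \hat{\theta}^{(n)}_k}{\sigma_k/\sqrt{n}}\right).
\end{equation}
With $\bt$ and $\boldsymbol{u}$ fixed, this is a deterministic function of the real variable $n > 0$. \citet{hagar2023} denote it by $p^{(n)}_{r,k} \mid \{p^{(n)}_{r,h}\}_{h=1}^{k-1}$ to record that $\hat{\theta}^{(n)}_k$ is generated conditionally on its predecessors.

Three conditions are implicit in their statement, and we make them explicit. First, $\Sigma$ is positive definite, as the inverse of an information matrix must be. Second, the quantile levels lie in $(0,1)$, since levels $0$ and $1$ give no finite estimate. Third, when we take $\logit(p) = \log p - \log(1-p)$, at least one endpoint is finite, since otherwise $p^{(n)}_k \equiv 1$.

\subsection{An Analytical Bottleneck}\label{sec:bottleneck}

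We will see that (\ref{eq:proxy}) has the form $p = \Phi(a_U\sqrt{n} + b) - \Phi(a_L\sqrt{n} + b)$. For finite endpoints, differentiating this expression gives
\begin{equation}\label{eq:direct}
\frac{d}{dn}\logit(p) = \frac{a_U\,\phi(a_U\sqrt{n} + b) - a_L\,\phi(a_L\sqrt{n} + b)}{2\sqrt{n}\;p\,(1-p)}.
\end{equation}
Finding the limit of (\ref{eq:direct}) leads to several cases. Whether $p$, $1-p$, or neither tends to zero depends on whether $\theta_k$ is outside the interval, inside it, or on its boundary. Which term dominates the numerator depends on which endpoint is nearer and, at the midpoint, on the sign of $b$. The resulting indeterminate forms must then be resolved with L'H\^opital's rule or Mills' ratio.

As we recall it, the proof of \citet{hagar2025} takes this route, using L'H\^opital's rule case by case. We did not have access to the supplements containing that proof and the proof of \citet{hagar2023}, so our comparison is with the calculation just described. We know of no earlier proof that avoids it.

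\section{Limiting Slopes for the Proxy}\label{sec:thm}

Theorem \ref{thm1} is the main theorem of \citet{hagar2023}. We omit their regularity conditions on the model and prior. Those conditions motivate the proxy, but the proof uses only the positive definiteness of $\Sigma$.

\begin{theorem}\label{thm1}
Fix $\bt \in \R^K$, a positive definite matrix $\Sigma$, and $\boldsymbol{u} \in (0,1)^K$. Define $a_k(\delta) = (\delta - \theta_k)/\sigma_k$, with $a_k(\pm\infty) = \pm\infty$. The following hold for $k = 1, \dots, K$.
\begin{enumerate}
\item[(a)] There is a real number $b_k = b_k(u_1, \dots, u_k)$, not depending on $n$, such that
\[
p^{(n)}_k = \Phi\left(a_k(\delta_{U,k})\sqrt{n} + b_k\right) - \Phi\left(a_k(\delta_{L,k})\sqrt{n} + b_k\right).
\]
\item[(b)] If at least one of $\delta_{L,k}$ and $\delta_{U,k}$ is finite, then
\[
\lim_{n \to \infty} \frac{d}{dn}\logit\left(p^{(n)}_k\right) = \left(0.5 - \mathbb{I}\{\theta_k \notin (\delta_{L,k}, \delta_{U,k})\}\right) \times \min\left\{a_k(\delta_{U,k})^2,\, a_k(\delta_{L,k})^2\right\}.
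\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:thm}, and it explains the form of the limit. Let $d_1$ and $d_0$ be the distances from $\theta_k$ to the alternative and null regions, in units of $\sigma_k$. The numerator of the odds contributes the slope $-d_1^2/2$, and the denominator contributes $d_0^2/2$. One of these distances is zero, and the other is the distance to the nearer endpoint. The indicator and the minimum in part $(b)$ are thus a way of writing $(d_0^2 - d_1^2)/2$. The point $\boldsymbol{u}$ and the correlations between metrics enter only through $b_k$, which does not affect the limit.

\section{Extension to Joint Hypotheses}\label{sec:joint}

Because the proof does not use the shape of the two regions, it also applies to hypotheses about several metrics together. For a Borel set $H \subseteq \R^K$, let $p^{(n)}_H$ be the probability of $H$ under the proxy posterior $\mathcal{N}(\hat{\bt}^{(n)}, \Sigma/n)$. Define
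\[
D(H) = \essinf_{\boldsymbol{t} \in H}\; (\boldsymbol{t} - \bt)^{\top}\Sigma^{-1}(\boldsymbol{t} - \bt),
\]
the squared Mahalanobis distance from $\bt$ to $H$ when Lebesgue null sets are ignored. The following is a corollary of the proof of Theorem \ref{thm1}.

\begin{corollary}\label{cor1}
Let $\bt$, $\Sigma$, and $\boldsymbol{u}$ be as in Theorem \ref{thm1}. If the Borel set $H$ and its complement $H^c$ both have positive Lebesgue measure, then
\[
\lim_{n \to \infty} \frac{d}{dn}\logit\left(p^{(n)}_H\right) = \frac{D(H^c) - D(H)}{2}.
\]
\end{corollary}

Appendix \ref{app:cor} gives the details. As an example, take the hypothesis $H = (0,\infty)^K$ that every metric improves, and suppose it is true. Then $D(H) = 0$. The complement is the union of the half-spaces $\{t_k \le 0\}$, which lie at squared Mahalanobis distances $\theta_k^2/\sigma_k^2$ from $\bt$. The limiting slope is therefore $\min_k \theta_k^2/(2\sigma_k^2)$. This is the smallest of the $K$ individual slopes, whatever the correlations in $\Sigma$.

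\section{Discussion}\label{sec:disc}

We have proved the limiting slope theorem of \citet{hagar2023} from a Cholesky factorization, differentiation under an integral sign, and Fatou's lemma. A single estimate replaces the cases and tail asymptotics of Section \ref{sec:bottleneck}, and it holds in any dimension.

Like the original theorem, our results concern the normal proxy. They make no claim about exact posterior probabilities or about the performance of the design algorithm that the theorem motivates. Transferring them to exact posteriors would require control of relative errors in very small probabilities, a problem studied for half-spaces by \citet{dudley2002}. Future work could also examine whether the slopes in Corollary \ref{cor1} are useful starting values when designing tests of joint hypotheses.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{app:thm}

\subsection{Proof of Part (a)}

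Write $\Sigma = CC^{\top}$, where $C$ is lower triangular with positive diagonal, and let $z_h = \Phi^{-1}(u_h)$. If $\boldsymbol{Z}$ is a standard normal vector, then $\boldsymbol{T} = \bt + C\boldsymbol{Z}/\sqrt{n}$ has distribution $\mathcal{N}(\bt, \Sigma/n)$. Conditioning on $T_1, \dots, T_{k-1}$ is the same as conditioning on $Z_1, \dots, Z_{k-1}$. Given these, $T_k$ is an increasing affine function of the standard normal variable $Z_k$, so its $u_k$-quantile is its value at $Z_k = z_k$. By induction on $k$,
\begin{equation}\label{eq:chol}
\hat{\bt}^{(n)} = \bt + C\boldsymbol{z}/\sqrt{n}.
\end{equation}
Substituting into (\ref{eq:proxy}) gives part $(a)$ with $b_k = -\sigma_k^{-1}\sum_{h \le k} C_{kh}z_h$. \qed

\subsection{Proof of Part (b)}

\begin{lemma}\label{lem1}
Let $S \subseteq \R$ be open and nonempty, and let $b \in \R$. Put $d_S = \inf_{x \in S}|x|$ and $J_S(n) = \int_S \phi(x\sqrt{n} + b)\,dx$. Then $(\log J_S)'(n) \to -d_S^2/2$ as $n \to \infty$.
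\end{lemma}

\begin{proof}
Write $y = x + b/\sqrt{n}$, and let $\E_n$ denote expectation when $x$ has density proportional to $e^{-ny^2/2}$ on $S$. The derivative of $\phi(x\sqrt{n} + b)$ in $n$ is $-\tfrac12 xy\,\phi(x\sqrt{n} + b)$. Locally uniformly in $n > 0$, this is dominated by a Gaussian function of $x$, so we may differentiate under the integral sign:
\begin{equation}\label{eq:mean}
-2(\log J_S)'(n) \;=\; \E_n(xy) \;=\; \E_n(x^2) + \frac{b\,\E_n(x)}{\sqrt{n}} \;=\; \E_n(y^2) - \frac{b\,\E_n(y)}{\sqrt{n}}.
\end{equation}

Fix $c > d_S^2$. The number $c - \E_n(y^2)$ has the same sign as
\begin{equation}\label{eq:sign}
\int_S (c - y^2)\,e^{n(c - y^2)/2}\,dx.
\end{equation}
For $n \ge 1$, the negative part of the integrand has integral at most $\int_{\R} y^2 e^{(c - y^2)/2}\,dy$, a finite constant. The positive part tends to infinity at every point of $\{x \in S : x^2 < c\}$, a set of positive measure. By Fatou's lemma, (\ref{eq:sign}) tends to infinity. Hence $\E_n(y^2) < c$ for all large $n$.

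In particular, $\E_n(y)$ and $\E_n(x)$ stay bounded, so both fractions in (\ref{eq:mean}) tend to zero. Since $\E_n(x^2) \ge d_S^2$, the last two expressions in (\ref{eq:mean}) give
\[
d_S^2 \;\le\; \liminf_{n \to \infty} \E_n(xy) \;\le\; \limsup_{n \to \infty} \E_n(xy) \;\le\; c.
\]
Let $c$ decrease to $d_S^2$.
\end{proof}

Now abbreviate $a_L = a_k(\delta_{L,k})$, $a_U = a_k(\delta_{U,k})$, and $b = b_k$. The open sets $S_1 = (a_L, a_U)$ and $S_0 = (-\infty, a_L) \cup (a_U, \infty)$ are both nonempty. By part $(a)$, $p^{(n)}_k = \sqrt{n}\,J_{S_1}(n)$ and $1 - p^{(n)}_k = \sqrt{n}\,J_{S_0}(n)$. Lemma \ref{lem1} therefore gives
\[
\frac{d}{dn}\logit\left(p^{(n)}_k\right) = (\log J_{S_1})'(n) - (\log J_{S_0})'(n) \;\longrightarrow\; \frac{d_{S_0}^2 - d_{S_1}^2}{2}.
\]
With $m = \min\{|a_L|, |a_U|\}$, the pair $(d_{S_0}, d_{S_1})$ equals $(m, 0)$ if $0 \in S_1$ and $(0, m)$ otherwise. Since $0 \in S_1$ exactly when $\theta_k \in (\delta_{L,k}, \delta_{U,k})$, this is part $(b)$. \qed

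\section{Proof of Corollary \ref{cor1}}\label{app:cor}

The proof of Lemma \ref{lem1} uses two facts about $S$: that $|x| \ge d_S$ almost everywhere on $S$, and that $\{x \in S : |x|^2 < c\}$ has positive measure for every $c > d_S^2$. Both hold for any Borel set $S \subseteq \R^K$ of positive measure if $d_S = \essinf_{x \in S}|x|$. Take $b \in \R^K$, let $\phi$ be the standard normal density on $\R^K$, and read products of vectors as inner products. Then (\ref{eq:mean}) is unchanged, and the negative part in (\ref{eq:sign}) has integral at most $\int_{\R^K}|y|^2e^{(c - |y|^2)/2}\,dy < \infty$. The lemma thus holds for every such $S$.

Let $S = C^{-1}(H - \bt)$ and $b = -\boldsymbol{z}$. By (\ref{eq:chol}), the substitution $\boldsymbol{t} = \bt + Cx$ gives
\[
p^{(n)}_H = n^{K/2}J_S(n) \qquad \text{and} \qquad 1 - p^{(n)}_H = n^{K/2}J_{S^c}(n).
\]
Because $|x|^2 = (\boldsymbol{t} - \bt)^{\top}\Sigma^{-1}(\boldsymbol{t} - \bt)$, we have $d_S^2 = D(H)$ and $d_{S^c}^2 = D(H^c)$. Applying the lemma to $S$ and $S^c$ and subtracting completes the proof. \qed

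\end{document}
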